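\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{asp}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Rs}{\mathcal R_\star}
\newcommand{\Riv}{\mathcal R_{\mathrm{IV}}}
\newcommand{\tsls}{\textsf{2SLS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{Transformers Handle Endogeneity at the Bayes Rate,\\ Beyond Two-Stage Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Balasubramanian and Lai bounded the excess loss of a transformer pretrained on endogenous linear regression tasks by showing that it can emulate two-stage least squares (\tsls). They suspected that \tsls{} is suboptimal and that pretraining closes the gap. We strengthen their theorem and confirm this suspicion. First, we prove an excess loss bound that needs no rank or strength condition on the instruments, for a transformer with four heads, linear width and logarithmic depth. In this bound, information from the instruments adds to information from the covariance of the regressors. Next, for their Gaussian task distribution, rescaled to have norms of order one, we determine the order of the Bayes excess loss and show that the pretrained transformer attains it. With $p$ regressors, $p$ instruments and $p\le n\le p^4$ in-context samples, this order is $(p/n)^{2/3}$. Every predictor built from the \tsls{} moments has excess loss of order at least $(p/n)^{1/2}$.
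\end{abstract}

\section{Introduction}

A pretrained transformer can solve a regression problem that it sees only in its prompt \citep{garg}. A common way to explain such in-context learning (ICL) is to build a known estimator into the weights, and then to show that the minimizer of the pretraining loss does about as well \citep{bai}. The resulting guarantee is only as good as the chosen estimator.

Liang, Balasubramanian and Lai \citep{liang} carried out this program for linear regression with $p$ endogenous regressors and $q$ instrumental variables (IVs). They implement gradient descent for \tsls{} with $2(p+1)$ heads and width of order $pq$. For $n$ in-context samples, $N$ pretraining prompts and $L$ layers, their Theorem 3.3 bounds the excess loss on well-conditioned tasks of unit scale by
\begin{equation}\label{eq:old}
O\Big(\frac{pq^2}{n}\Big)+\tilde O\Big(\frac{Lp^{3/2}q}{\sqrt N}\Big)+\text{optimization error}.
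\end{equation}
The analysis needs $q\ge p$, a first stage of full rank, and $n\gtrsim q^3$. In their experiments, however, the trained model beats \tsls{} when the instruments are weak or too few. They suggest in their Section 4.2 that there is a gap between \tsls{} and the optimal predictor, and that the transformer closes it. This leads to our question:
\begin{center}
\emph{How small can the in-context excess loss be under endogeneity,\\ and does a pretrained transformer reach this level?}
\end{center}
Our contributions are as follows.
\begin{itemize}
\item We give an estimator that combines the instruments with the directions in which the regressors are only weakly confounded. Its error bound holds for every $q$ and every first stage (Theorem \ref{thm:mse}). A transformer with four heads, width $O(p+q)$ and logarithmic depth computes it (Theorem \ref{thm:tf}).
\item We prove the corresponding excess loss bound for the pretrained transformer (Theorem \ref{thm:main}). In the setting of \eqref{eq:old} it is $O(p/n)+\tilde O((p+q)^2/N)$ once $n\ge q$. It can tend to zero even when $q<p$.
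\item We prove a lower bound of the same form (Theorem \ref{thm:lower}). For the Gaussian task distribution the two bounds match up to absolute constants (Theorem \ref{thm:gauss}). The Bayes rate is $(p/n)^{2/3}$ when $q=p$ and $p\le n\le p^4$. It is $(1-q/p)^2$ when $q\le p-2$ and $n$ is large.
\item In these two cases \tsls{}, its ridge versions and the transformer constructed in \citep{liang} all have excess loss of order at least $(p/n)^{1/2}$ and $1-q/p$, respectively. No sharper analysis of that construction can therefore give our bound.
\end{itemize}

\subsection{Related works}

\textbf{In-context Learning.} We use the task model and architecture of \citep{liang}, which builds on the framework and covering argument of Bai et al.\ \citep{bai}. Matrix products and Newton iterations were implemented in transformers in \citep{giannou23,fu,giannou24}, and our construction uses those ideas. Minimax rates with a pretraining error of order $1/N$ are known for exogenous nonparametric regression \citep{kim,ching}. Yan et al.\ \citep{yan} show that pretrained transformers can be semiparametrically efficient. Their estimands are regular, with bounded efficient variance, which excludes the regimes where our gap appears.

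\textbf{Instrumental Variable Regression.} Learning the instruments on a separate fold goes back to Angrist and Krueger \citep{ak}. The effect of many weak instruments is classical in asymptotic form \citep{bekker,chao}, and \citep{xia} gives finite-sample bounds for the IV estimator. Averages of least squares and \tsls{} are studied in \citep{ditraglia,hansen}. The covariance of the regressors is used to detect confounding in \citep{janzing} and to remove it in \citep{cevid}. Miao et al.\ \citep{miao} show that in a factor model it can suffice for identification to have as many instruments as confounders. We are not aware of earlier matching finite-sample bounds for the two sources of information combined, or of the exponent $2/3$.

\textit{Notation:}\quad $\|\cdot\|$ is the Euclidean or spectral norm, $\sym A=(A+A^\top)/2$, and $A^+$ is the pseudoinverse. For a random matrix, $\|A\|_{L^k}=(\E\|A\|^k)^{1/k}$. A scalar added to a matrix means that multiple of $I$, and $\delta_\pm=\max\{\pm\delta,0\}$. The constants $c,C$ and those in $\lesssim,\asymp$ are absolute unless a subscript shows otherwise.

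\section{Endogeneity and Instrumental Variable Regression}\label{sec:iv}

As in \citep[Algorithm 1]{liang}, a task is drawn from a meta distribution $\pi$. It generates $n$ independent samples $(z_i,x_i,y_i)$ from
\begin{equation}\label{eq:model}
x=\Theta^\top z+\Phi^\top u+\omega,\qquad y=\beta^\top x+\phi^\top u+\epsilon .
\end{equation}
Here $z\in\R^q$, $u,\omega\in\R^p$ and $\epsilon\in\R$ are independent centered Gaussians with covariances $\Sigma_z,\Sigma_u,\Sigma_\omega,\sigma_\epsilon^2$. The confounder $u$ is unobserved. We stack the samples as the rows of $Z,X,Y$. The theory in \citep{liang} also clips the data. We leave the data unclipped, as in their experiments, so that \eqref{eq:model} holds exactly.

\begin{asp}[Normalization]\label{asp:norm}
We have $n\ge\max\{p,3\}$. Almost surely $\Sigma_z\preceq I$ and $\Sigma_\omega\succeq wI$, for a fixed $w\in[0,1]$.
\end{asp}

The condition on $\Sigma_z$ fixes the units of $z$, and $w=0$ is always allowed. Nothing is assumed about the rank of $\Theta$. We call $\mathcal D=(\Theta,\Phi,\Sigma_z,\Sigma_u,\Sigma_\omega)$ the \emph{design} of the task. With $\Sigma_x=\Cov(x)$, put
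\begin{gather*}
\Gamma=\Sigma_z\Theta,\qquad M=\Gamma^\top\Gamma,\qquad S=\Sigma_x-M-w,\qquad \psi=\Sigma_u^{1/2}\phi,\\
b=1+\|\Sigma_x\|,\qquad v=\|\beta\|^2+\|\psi\|^2+\sigma_\epsilon^2 .
\end{gather*}
Assumption \ref{asp:norm} gives $S\succeq\Phi^\top\Sigma_u\Phi$ and $\|M\|,\|S\|\le b-1$. For a fixed task,
\begin{equation}\label{eq:moments}
\E[zy]=\Gamma\beta,\qquad \E[xy]-\Gamma^\top\E[zy]=w\beta+\big(S\beta+\Phi^\top\Sigma_u^{1/2}\psi\big).
\end{equation}
The \tsls{} estimator uses only the first equation. The second is biased by the term in parentheses. That term is small in every direction in which $S$ is small, and $S$ can be estimated from the prompt. We therefore use both equations, and weight the second by a regularized inverse of $S$.

\begin{defn}[Deconfounded IV estimator]\label{def:est}
Take disjoint folds $I_1,I_2,I_3$ of size $n'=\lfloor n/3\rfloor$. Let $\hat\Gamma_1,\hat\Gamma_2$ be the averages of $zx^\top$ over $I_1,I_2$, and let $\hat\Sigma$ be the average of $xx^\top$ over $I_2$. Let $\hat g_z,\hat g_x$ be the averages of $zy,xy$ over $I_3$. For $\eta\in[1/n,1]$ set
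\begin{gather*}
\Xi=\hat\Gamma_1^\top\hat\Gamma_1+1/n,\qquad F=\Xi^{-1/2}\hat\Gamma_1^\top,\qquad A=F\hat\Gamma_2,\\
\hat S=\hat\Sigma-\sym(\hat\Gamma_1^\top\hat\Gamma_2)-w,\qquad W=(\hat S^2+\eta^2)^{-1/2},\qquad \hat J=nA^\top A+pw^2W+p,\\
\hat\beta=\hat J^{-1}\big(nA^\top F\hat g_z+pwW(\hat g_x-\hat\Gamma_1^\top\hat g_z)\big).
\end{gather*}
\end{defn}

The matrix $F$ compresses the $q$ instruments to $p$. The error of $\hat\beta$ is governed by
\begin{equation}\label{eq:J}
J=n^2M^2(nM+q)^{-1}+pw^2(S+\eta)^{-1}+p,\qquad \varrho=\frac{n+q}{n^2}\cdot\frac{\tr(S+\eta)^{-1}}{\eta},
\end{equation}
where we set $\varrho=0$ if $w=0$. The first two terms of $J$ measure the information in the two equations \eqref{eq:moments}. The number $\varrho$ is bounded when the sample resolves $S$ down to scale $\eta$. Our sharper bound applies when the coefficients have no preferred direction.

\begin{asp}[Dense coefficients]\label{asp:dense}
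For some $a>0$, almost surely $\E[\beta\beta^\top\mid\mathcal D]\preceq\frac apI$, $\E[\psi\psi^\top\mid\mathcal D]\preceq\frac apI$ and $\E[\sigma_\epsilon^2\mid\mathcal D]\le a$.
\end{asp}

\begin{thm}[MSE of the deconfounded IV estimator]\label{thm:mse}
Let Assumption \ref{asp:norm} hold.
\begin{itemize}
\item[i.] For every task, $\E\|\hat\beta-\beta\|^2\le Cb^{10}(1+\varrho)^2\,v\,p\|J^{-1}\|$.
\item[ii.] Under Assumption \ref{asp:dense}, $\E[\|\hat\beta-\beta\|^2\mid\mathcal D]\le Cb^{10}(1+\varrho)^2\,a\tr J^{-1}$.
\end{itemize}
\end{thm}

\begin{rmk}\label{rmk:cases}
For $w=0$ and $s^2=\lambda_{\min}(M)$, we recover the familiar rate for many instruments:
\[
p\|J^{-1}\|\le\min\Big\{1,\ \frac p{ns^2}+\frac{pq}{n^2s^4}\Big\}.
\]
For $w>0$ the bound goes further. Suppose that $\Sigma_z=I$ and $\Sigma_\omega=wI$, so that $S=\Phi^\top\Sigma_u\Phi$. The choice $\eta=\sqrt{p(n+q)}/n$ gives $\varrho\le1$. If $\ker\Theta\cap\operatorname{range}\Phi^\top=\{0\}$, then $\|J^{-1}\|\to0$ as $n\to\infty$. For generic $\Theta$ this needs only $q\ge\operatorname{rank}\Phi$.
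\end{rmk}

The proof of Theorem \ref{thm:mse} is in Appendix \ref{app:mse}.

\section{Transformers Handle Endogeneity at the Bayes Rate}\label{sec:tf}

\subsection{Transformer Architecture}

\begin{defn}[Attention-only transformer]
With $\sigma$ the ReLU function, a layer with four heads $(Q_k,K_k,V_k)$ maps tokens $h_1,\dots,h_{n+1}\in\R^D$ to
\[
\tilde h_i=h_i+\frac1{n+1}\sum_{k=1}^4\sum_{j=1}^{n+1}\sigma(\langle Q_kh_i,K_kh_j\rangle)V_kh_j .
\]
A transformer is a composition of $L$ layers, and its prediction is a fixed coordinate of the last token. A block of layers is \emph{looped} if it is repeated with the same weights.
\end{defn}

The prompt consists of the $n$ samples and a query $(z_{n+1},x_{n+1})$. We embed it as
\[
h_i=\big(z_i,\ x_i,\ y_i\mathbf 1\{i\le n\},\ e_i,\ 1,\ (\mathbf 1\{i\in I_k\})_{k\le3},\ 0,\dots,0\big).
\]
Here $e_i\in\R^p$ is the $i$th unit vector for $i\le p$, and is zero otherwise. The vectors $e_i$ and the fold indicators are positional encodings that do not depend on the data. They replace the rows that store the iterates in \citep{liang}.

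\subsection{Transformers Can Efficiently Implement the Estimator}

\begin{thm}[Implementation with looped blocks]\label{thm:tf}
Let $n\ge\max\{p,3\}$, $w\in[0,1]$, $\eta\in[1/n,1]$, $\Lambda\ge n+q$ and $\ell\ge1$. There is a transformer with four heads and $D\le C(p+q)$ whose prediction $\hat y$ satisfies
\[
|\hat y-\hat\beta^\top x_{n+1}|\le\Lambda^C\exp(-2^\ell/\Lambda^C)
\]
on every prompt with entries bounded by $\Lambda$. It consists of three two-layer blocks, each looped $\ell$ times, and at most $C$ other layers. Its weights, and its tokens on such prompts, have norm at most $\Lambda^C$.
\end{thm}

Thus $O(\log\Lambda)$ layers give error $e^{-\Lambda}$, however ill-conditioned the task is. The number of loops in \citep[Corollary 3.1]{liang} grows at least linearly with the condition number. The proof is in Appendix \ref{app:tf}.

\subsection{Pretraining and Excess Loss Bound}

We keep the pretraining scheme of \citep{liang}. The query and its label follow \eqref{eq:model} with $u=0$. A \emph{predictor} $f$ is a measurable function of the prompt, and its excess loss is
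\[
\Ex(f)=\E(y_{n+1}-f)^2-\E(y_{n+1}-\beta^\top x_{n+1})^2=\E(f-\beta^\top x_{n+1})^2 .
\]
The expectation is over the task and the data. A tail condition takes the place of boundedness.

\begin{asp}[Scale]\label{asp:tail}
For some $B$, we have $\E_\pi\exp((b+v)/B)\le2$.
\end{asp}

Fix $\zeta\in(0,1)$ and put $\iota=\log((n+q)N/\zeta)$, $B_y=50B\iota^{3/2}$ and $\Lambda=n+q+B_y$. Let $C_0$ be a sufficiently large absolute integer. Consider all transformers with four heads, $D=C_0(p+q)$, $L=\lceil C_0\log\Lambda\rceil$, and weight matrices of norm at most $\Lambda^{C_0}$. Following \citep{bai,liang}, we clip the tokens to the ball of radius $\Lambda^{C_0}$ before each layer, and clip the prediction to $[-B_y,B_y]$. The \emph{pretrained transformer} $\hat f$ minimizes the average of $(y_{n+1}-f)^2$ over this class on $N$ independent prompts.

\begin{thm}[Excess loss bound for the pretrained transformer]\label{thm:main}
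Let Assumptions \ref{asp:norm} and \ref{asp:tail} hold. With probability at least $1-\zeta$,
\[
\Ex(\hat f)\le C\inf_{w,\eta}\E_\pi\big[b^{11}(1+\varrho)^2\,v\,p\|J^{-1}\|\big]+C_B\frac{(p+q)^2\iota^6}N .
\]
The infimum is over $\eta\in[1/n,1]$ and all $w$ for which Assumption \ref{asp:norm} holds. Under Assumption \ref{asp:dense}, the factor $v\,p\|J^{-1}\|$ can be replaced by $a\tr J^{-1}$.
\end{thm}

Pretraining needs no knowledge of $w$ or $\eta$. By Remark \ref{rmk:cases}, well-conditioned tasks of unit scale have excess loss $O(p/n+pq/n^2)+\tilde O((p+q)^2/N)$. Compared with \eqref{eq:old}, the in-context term is smaller by a factor $q^2$ when $n\ge q$, and the pretraining term decays as $1/N$. The proof is in Appendix \ref{app:main}.

\subsection{Optimality and the Gap to \tsls}

The second term of $J$ also appears in a lower bound for all predictors.

\begin{thm}[Lower bound for every design]\label{thm:lower}
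Let $\Sigma_z,\Sigma_u,\Sigma_\omega$ be identity matrices and $\sigma_\epsilon=1$. Let $\beta,\phi\sim\mathcal N(0,I/p)$ be independent of each other and of $(\Theta,\Phi)$, whose law is arbitrary. Every predictor satisfies
\[
\Ex(f)\ge c\,\E_\pi\frac{\tr J_0^{-1}-\|J_0^{-1}\|}{1+\|\Phi\|^2},\qquad J_0=n\Theta^\top\Theta+p\big(\Phi^\top\Phi+p/n\big)^{-1}+p .
\]
\end{thm}

When $q\lesssim p$, the matrix $J_0$ agrees up to constants with $J$ for $w=1$ and $\eta=p/n$.

The experiments in \citep{liang} use these covariances and independent Gaussian $\Theta,\Phi,\beta,\phi$. We rescale their distribution so that the norms are of order one in every dimension. Let $m=\max\{p,q\}$. Let $\pi_r$ be the distribution in Theorem \ref{thm:lower} with independent entries
\[
\Theta_{ij}\sim\mathcal N(0,r^2/m),\qquad \Phi_{ij}\sim\mathcal N(0,1/p),
\]
where $r\in(0,1]$ is the IV strength. Define
\begin{gather*}
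\delta=\frac{q-p}m,\qquad\tau=\min\Big\{1,\ \frac p{nr^2}+\frac{pq}{n^2r^4}\Big\},\\
\Rs=\delta_-^2+\frac\tau{\delta_++\tau^{1/3}},\qquad\Riv=\delta_-+\frac\tau{\delta_++\tau^{1/2}} .
\end{gather*}

\begin{thm}[Bayes rate and the gap to \tsls]\label{thm:gauss}
Let $\pi=\pi_r$ and $n\ge p\ge3$. Suppose that $|q-p|\ge2$ or $n\le p^4$.
\begin{itemize}
\item[i.] With probability at least $1-\zeta$, the pretrained transformer has $\Ex(\hat f)\le C\Rs+C(p+q)^2\iota^6/N$.
\item[ii.] Every predictor has $\Ex(f)\ge c\Rs$.
\item[iii.] Every predictor that depends only on $Z^\top Z$, $Z^\top X$, $Z^\top Y$ and the query has $\Ex(f)\ge c\Riv$.
\end{itemize}
\end{thm}

Since $\Rs\ge p/(2n)$, the pretrained transformer is within an absolute constant of the Bayes excess loss once $N\ge n(p+q)^2\iota^6/p$. This includes weak instruments, $q<p$ and $q>n$.

Part (iii) covers \tsls{}, ridge penalties in either stage, and every gradient iterate that the transformer of \citep{liang} computes. For $r=1$ and $q=p$, the two rates are $\Rs\asymp(p/n)^{2/3}$ and $\Riv\asymp(p/n)^{1/2}$. For $q\le p-2$ they tend to $(1-q/p)^2$ and $1-q/p$ as $n\to\infty$. In both cases their ratio can be as large as a power of $p$. The proofs are in Appendices \ref{app:lower} and \ref{app:gauss}.

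\section{Conclusion}

A transformer pretrained under endogeneity can use the covariance of the regressors as well as the instruments. For the rescaled Gaussian task distribution, this attains the Bayes rate and beats \tsls{} by a polynomial factor near exact identification. As in \citep{liang}, our guarantees concern the global minimizer of the pretraining loss, and we do not analyze training dynamics. We leave open the Bayes rate when $|q-p|\le1$ and $n>p^4$, and its dependence on $p$ for the unscaled Gaussian distribution. We have not optimized the powers of $b$ and $\iota$.

\appendix
\section{Proofs For Section \ref{sec:iv}}
\subsection{Proof of Theorem \ref{thm:mse}}\label{app:mse}

Fix the design. Write $\Delta_k=\hat\Gamma_k-\Gamma$, $\alpha=(p+q)/n$ and $\nu=(n+q)/n^2$. Let $\Pi$ be the projection onto the range of $\Gamma$. Note that $n'\ge n/5\ge p/5$ and $\|F\|\le1$.

\begin{lemma}[Sample cross-covariances]\label{lem:cov}
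Let $(\xi,\xi')$ be a centered Gaussian vector with $\xi'\in\R^p$. Let $\Delta$ be the average of $n'$ independent copies of $\xi\xi'^\top$, minus its mean.
\begin{itemize}
\item[i.] If $\xi\in\R^p$, $\Cov\xi\preceq s^2D^2$ and $\Cov\xi'\preceq s'^2D^2$ for some $D\succ0$, then $\|\Delta\|_{L^k}\le C_kss'\sqrt{\|D^2\|\tr D^2/n}$.
\item[ii.] If $\xi\in\R^d$, $\Cov\xi\preceq I$ and $\Cov\xi'\preceq bI$, then $\|\Delta\|_{L^k}\le C_k\sqrt{b(p+d)/n}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \citep[Corollary 2]{kl}, the sample covariance of $n'$ draws from $\mathcal N(0,\Sigma)$ differs from $\Sigma$ in $L^k$ by at most $C_k(\sqrt{\|\Sigma\|\tr\Sigma/n'}+\tr\Sigma/n')$. Apply this to $(\xi/s,\xi'/s')$, whose covariance has norm at most $2\|D^2\|$ and trace at most $2\tr D^2$. Since $\tr D^2\le5n'\|D^2\|$, part (i) follows.

For (ii), it suffices to treat $\xi'\sim\mathcal N(0,I)$ and multiply by $\sqrt b$. Write $\xi=E\xi'+\xi''$, with $\xi''$ independent of $\xi'$, $\|E\|\le1$ and $\Cov\xi''\preceq I$. Let $\hat I$ be the sample covariance of $\xi'$. Then $\Delta$ has the law of
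\[
E(\hat I-I)+(\Cov\xi'')^{1/2}G\hat I^{1/2}/\sqrt{n'},
\]
where $G$ is an independent $d\times p$ standard Gaussian matrix. Now use (i) and $\|G\|_{L^k}\le C_k\sqrt{p+d}$.
\end{proof}

Let $t\ge1$ be the smallest number such that
\begin{equation}\label{eq:t}
\|\Delta_1\|\le t\sqrt\alpha,\qquad\|\Pi\Delta_1\|\le t\sqrt{p/n},\qquad\|F\Delta_2\|\le t\sqrt{p/n}.
\end{equation}
Lemma \ref{lem:cov}(ii) gives $\|t\|_{L^k}\le C_k\sqrt b$. For the third quantity we apply it conditionally on the first fold. Also,
\begin{equation}\label{eq:gamma}
\|\hat\Gamma_1\|^2\le2b+2t^2\alpha\le4bt^2n\nu .
\end{equation}

\begin{lemma}[Relative accuracy of the weight]\label{lem:W}
Let $w>0$. There is a random variable $T\ge1$, determined by $\hat S$ and the design, such that $\|T\|_{L^k}\le C_kb^2(1+\varrho)$ and
\[
(3T)^{-1}(S+\eta)^{-1}\preceq W\preceq4T(S+\eta)^{-1}.
\]
\end{lemma}

\begin{proof}
For $s\ge1$ put $D=(S+s\eta)^{-1/2}$, so that $\nu\|D^2\|\tr D^2\le\varrho/s$. We have
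\[
\hat S-S=(\hat\Sigma-\Sigma_x)-\sym(\Delta_1^\top\Gamma+\hat\Gamma_1^\top\Delta_2).
\]
The vectors $Dx$ and $D\Gamma^\top z$ have covariance at most $bD^2$. Given the first fold, $D\hat\Gamma_1^\top z$ has covariance at most $\|\hat\Gamma_1\|^2D^2$ on the second fold. So Lemma \ref{lem:cov}(i) and \eqref{eq:gamma} give
\[
\|D(\hat S-S)D\|_{L^k}\le C_kb\sqrt{\varrho/s}.
\]
Let $T$ be the smallest $s\ge1$ with $\pm(\hat S-S)\preceq(S+s\eta)/2$. Markov's inequality gives $\PP(T>s)\le(C_kb^2\varrho/s)^{k/2}$ for every $k$, which yields the moment bound.

Since $\hat S\succeq-T\eta/2$, we have $W^{-1}\preceq|\hat S|+\eta\preceq\hat S+(T+1)\eta\preceq3T(S+\eta)$. Conversely, $W^{-1}\succeq\hat S$ and $W^{-1}\succeq\eta$, so $S+\eta\preceq2\hat S+(T+1)\eta\preceq4TW^{-1}$.
\end{proof}

When $w=0$ we put $T=1$.

\begin{lemma}[Comparison of information matrices]\label{lem:J}
We have $J\preceq Ct^4T\hat J$.
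\end{lemma}

\begin{proof}
Fix a unit vector $h$. Since $F\hat\Gamma_1=\Xi^{1/2}-\Xi^{-1/2}/n$, we have $\|\hat\Gamma_1h\|\le\|\Xi^{1/2}h\|\le\|F\hat\Gamma_1h\|+n^{-1/2}$. By \eqref{eq:t}, it follows that
\begin{equation}\label{eq:crude}
\|\Gamma h\|\le\|F\Gamma h\|+3t\sqrt\alpha .
\end{equation}
Next, $Mh=\Xi^{1/2}F\Gamma h-(\Pi\Delta_1)^\top\Gamma h$ and $\Xi\preceq3t^2(M+\alpha)$. Using \eqref{eq:t}, \eqref{eq:crude} and $p\le n\alpha$, we get
\begin{align*}
\|(M+\alpha)^{-1/2}Mh\|&\le2t\|F\Gamma h\|+t\sqrt{p/(n\alpha)}\,\|\Gamma h\|\\
&\le3t\|F\Gamma h\|+3t^2\sqrt{p/n}\ \le\ 3t\|Ah\|+6t^2\sqrt{p/n}.
\end{align*}
Hence $n^2M^2(nM+p+q)^{-1}\preceq72t^4(nA^\top A+p)$. For $s\ge0$ we have $s^2/(s+q)\le2s^2/(s+p+q)+p$, as one sees by treating $s\ge p$ and $s<p$ separately. This controls the first term of $J$. Lemma \ref{lem:W} controls the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
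Let $\tilde g_z,\tilde g_x$ be $\hat g_z,\hat g_x$ minus their means given the task. By \eqref{eq:moments} and Definition \ref{def:est},
\begin{equation}\label{eq:err}
\hat J=G^\top G,\qquad\hat\beta-\beta=G^+\big(\sqrt pE_1\beta+\sqrt pE_2\psi+\xi\big),
\end{equation}
where
\begin{gather*}
G=\begin{bmatrix}\sqrt nA\\\sqrt p\,wW^{1/2}\\\sqrt pI\end{bmatrix},\qquad
E_1=\begin{bmatrix}-\sqrt{n/p}\,F\Delta_2\\W^{1/2}(S-\Delta_1^\top\Gamma)\\-I\end{bmatrix},\\
E_2=\begin{bmatrix}0\\W^{1/2}\Phi^\top\Sigma_u^{1/2}\\0\end{bmatrix},\qquad
\xi=\begin{bmatrix}\sqrt nF\tilde g_z\\\sqrt pW^{1/2}(\tilde g_x-\hat\Gamma_1^\top\tilde g_z)\\0\end{bmatrix}.
\end{gather*}
If $w=0$, delete the middle blocks.

We claim that, with $K=Cb^3t^2(T+\varrho)$,
\begin{equation}\label{eq:K}
\|E_1\|^2\le K,\qquad\|E_2\|^2\le K,\qquad\E[\xi\xi^\top\mid\text{task, first two folds}]\preceq KvI.
\end{equation}
For $w>0$ we have $\tr(S+\eta)^{-1}\ge p/b$, so $p\nu\|W\|\le p\nu/\eta\le b\varrho$. This gives $\|W^{1/2}\Delta_1^\top\Gamma\|^2\le b^2t^2\varrho$. Lemma \ref{lem:W} gives $\|W^{1/2}S^{1/2}\|^2\le4T$. Together with \eqref{eq:t} and $\Phi^\top\Sigma_u\Phi\preceq S$, these prove the first two bounds. Since $\E y^2\le3bv$, Gaussian fourth moments give $\Cov\tilde g_z\preceq Cbv/n$ and $\Cov\tilde g_x\preceq Cb^2v/n$. So the first block of $\xi$ has covariance at most $Cbv$. By \eqref{eq:gamma}, the second has covariance at most $Cb^2t^2v\,p\nu/\eta\le Cb^3t^2\varrho v$. This proves \eqref{eq:K}.

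For (i), use $\|G^+\|^2=\|\hat J^{-1}\|$ and the fact that $\xi$ has at most $3p$ coordinates. Given the first two folds, the mean squared error is at most $CKvp\|\hat J^{-1}\|$.

For (ii), condition on $\mathcal D$ and on the pairs $(z_i,x_i)$ in the first two folds. This fixes $G,E_1,E_2,K$. It does not change the law of $(\beta,\psi,\sigma_\epsilon)$ given $\mathcal D$, because the law of $(z,x)$ depends only on $\mathcal D$. By Assumption \ref{asp:dense} and \eqref{eq:K}, each of the three vectors in parentheses in \eqref{eq:err} has second moment matrix at most $3aKI$. The conditional mean squared error is therefore at most $CaK\|G^+\|_F^2=CaK\tr\hat J^{-1}$.

In both cases, apply Lemma \ref{lem:J}. H\"older's inequality gives $\E[Kt^4T\mid\mathcal D]\le Cb^{10}(1+\varrho)^2$, which completes the proof.
\end{proof}

\section{Proofs For Section \ref{sec:tf}}
\subsection{Proof of Theorem \ref{thm:tf}}\label{app:tf}

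\begin{proof}
A \emph{register} is a group of $p+q$ coordinates, initially zero. It stores a matrix with at most $p$ columns by placing column $i$ in token $i$ and padding with zeros. The positional block stores $I_p$ in this sense. We use a bounded number of registers.

\textbf{1) Sample moments.} Take two heads with
\[
Qh_i=(\pm e_i,-\Lambda),\qquad Kh_j=(x_j,\ 1-\mathbf 1\{j\in I_1\}),\qquad Vh_j=\pm\tfrac{n+1}{n'}z_j,
\]
where $V$ writes into an empty register. For $j\notin I_1$ both activations vanish, because $|e_i^\top x_j|\le\Lambda$. Since $\sigma(s)-\sigma(-s)=s$, the register receives $\hat\Gamma_1$. We obtain $\hat\Gamma_2,\hat\Sigma,\hat g_z,\hat g_x$ in the same way.

\textbf{2) Matrix arithmetic.} Let $H$ be the matrix of tokens. The heads $(Q,K,V)$ and $(-Q,K,-V)$ together add $\frac1{n+1}(VH)(KH)^\top(QH)$ to $H$. So two heads can add any fixed multiple of $A_1A_2^\top A_3$ to a register, where $A_1,A_2,A_3$ are stored matrices. Taking some factors equal to $I_p$ gives $\hat\Gamma_1^\top\hat\Gamma_1$, $\hat\Gamma_1^\top\hat\Gamma_2$ and $\hat\Gamma_1^\top\hat g_z$. It also gives sums, products and transposes of $p\times p$ matrices. We never form $F$, since $A=\Xi^{-1/2}\hat\Gamma_1^\top\hat\Gamma_2$ and $F\hat g_z=\Xi^{-1/2}\hat\Gamma_1^\top\hat g_z$. Thus $\hat\beta$ needs a bounded number of these operations, together with the inverse square roots of $\Xi$, $\hat S^2+\eta^2$ and $\hat J$.

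\textbf{3) Inverse square roots.} These three matrices are symmetric with spectrum in $[1/\Lambda_1,\Lambda_1]$, where $\Lambda_1=\Lambda^C$. For such a matrix $P$, run the Newton--Schulz iteration
\[
R_0=\Lambda_1^{-1/2}I,\qquad R_{k+1}=\tfrac32R_k-\tfrac12R_k^2PR_k .
\]
All iterates are polynomials in $P$. One step is a two-layer block with a scratch register $R'$. The first layer adds $RR^\top P-R'$ to $R'$, and the second adds $\frac12R-\frac12R'R$ to $R$. Each layer uses four heads, and the weights do not depend on $k$.

An eigenvalue $s$ of $R_kP^{1/2}$ starts in $[1/\Lambda_1,1]$ and is mapped to $s'=s(3-s^2)/2\in(0,1]$. It satisfies
\[
1-s'^2=(1-s^2)^2(4-s^2)/4\le(1-s^2)^2 .
\]
Hence $0\prec R_k\preceq P^{-1/2}$ for all $k$, and $\|R_\ell-P^{-1/2}\|\le\Lambda_1^{1/2}\exp(-2^\ell/\Lambda_1^2)$.

The computed version of $W$ is positive definite. So the computed version $\hat J'$ of $\hat J$ is symmetric with spectrum in $[1,\Lambda_1]$, and the same analysis applies to it. Moreover $\|\hat J'^{-1}-\hat J^{-1}\|\le\|\hat J'-\hat J\|$. The other operations are boundedly many sums and products of matrices of norm at most $\Lambda^C$. They enlarge the error by a factor of at most $\Lambda^C$.

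\textbf{4) Prediction.} In step 2, let $A_1$ be the first row of $I_p$, let $A_2$ be the computed coefficient vector, and let $Q$ read the regressors. This writes the inner product of that vector with $x_i$ into a spare coordinate of token $i$. We read it at $i=n+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $y=y_{n+1}$ and $f^*=\beta^\top x_{n+1}$.

\textbf{1) Tails.} Given the task, $y$, $f^*$ and the entries of the prompt are centered Gaussians with standard deviation at most $b+v$. By Assumption \ref{asp:tail}, each exceeds $\sqrt2Bs^{3/2}$ in absolute value with probability at most $4e^{-s}$. There are at most $4(n+q)^2$ of them. Let $\mathcal A$ be the event that all are bounded by $B_y$. Taking $s=10\iota$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:tail}
\PP(\mathcal A^c)\le e^{-6\iota}\le\frac\zeta{2N},\qquad\E\big[(B_y^2+y^2+f^{*2})\mathbf 1_{\mathcal A^c}\big]\le\frac{C_B}N .
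\end{equation}

\textbf{2) Approximation.} Fix $w$ and $\eta$. Theorem \ref{thm:tf} with $\ell=\lceil C\log\Lambda\rceil$ gives error at most $e^{-\Lambda}\le1/N$. After padding with zero layers and coordinates, this transformer is a member $f_0$ of our class. On $\mathcal A$ no token is clipped, and clipping the prediction cannot move it away from $f^*$. Given the task, $x_{n+1}$ is independent of $\hat\beta$ and has covariance at most $bI$. Therefore
\begin{equation}\label{eq:approx}
\Ex(f_0)\le2\E\big[b\|\hat\beta-\beta\|^2\big]+C_B/N .
\end{equation}

\textbf{3) Covering.} We argue as in \citep{bai}. Measure token matrices by their largest column norm. When tokens and weights have norm at most $\Lambda^{C_0}$, a layer is $\Lambda^C$-Lipschitz in both. Clipping is $1$-Lipschitz. So the prediction is $\Lambda^{CL}$-Lipschitz in the $12LD^2$ weights, uniformly over prompts. The class thus has a $1/N$-net in the supremum norm whose log-cardinality is at most
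\[
CLD^2(L\log\Lambda+\log N)\le C_B(p+q)^2\iota^3 .
\]

\textbf{4) Fast rate.} Let $\bar y$ be $y$ clipped to $[-B_y,B_y]$, and let $g=\E[\bar y\mid\text{prompt, task}]$. Jensen's inequality and \eqref{eq:tail} give $\E(g-f^*)^2\le C_B/N$. The variable $\xi_f=(f-\bar y)^2-(g-\bar y)^2$ satisfies
\[
\E\xi_f=\E(f-g)^2,\qquad|\xi_f|\le4B_y^2,\qquad\E\xi_f^2\le16B_y^2\,\E\xi_f .
\]
Let $\hat\E$ denote the average over the $N$ prompts. Apply Bernstein's inequality on the net. With probability at least $1-\zeta/2$, every $f$ in the class satisfies
\[
|\hat\E\xi_f-\E\xi_f|\le\tfrac12\E\xi_f+C_B(p+q)^2\iota^6/N .
\]
By \eqref{eq:tail}, with probability at least $1-\zeta/2$ every training label has $y=\bar y$. In that case $\hat f$ minimizes $\hat\E\xi_f$. On both events, every $f$ in the class satisfies
\[
\Ex(\hat f)\le12\,\Ex(f)+C_B(p+q)^2\iota^6/N .
\]
Combine this with \eqref{eq:approx} and Theorem \ref{thm:mse}.
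\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

From now on we work in the setting of Theorem \ref{thm:lower}. We write $M=\Theta^\top\Theta$ and $S=\Phi^\top\Phi$, which agrees with Section \ref{sec:iv} for $w=1$.

\begin{lemma}[Reduction to estimation]\label{lem:red}
Let $\mathcal G$ be a $\sigma$-field that determines $\Theta^\top z_{n+1}$, and suppose that $\omega_{n+1}$ is independent of $(\mathcal G,\beta)$. If $f$ is determined by $\mathcal G$ and $\omega_{n+1}$, then $\Ex(f)\ge\E\tr\Cov(\beta\mid\mathcal G)$.
\end{lemma}

\begin{proof}
Conditioning on $(\mathcal G,\omega_{n+1})$ gives $\Ex(f)\ge\E[x_{n+1}^\top\Cov(\beta\mid\mathcal G)x_{n+1}]$. Moreover $\E[x_{n+1}x_{n+1}^\top\mid\mathcal G]\succeq I$.
\end{proof}

The next lemma is a van Trees argument \citep{gill}. The residual variance carries a large amount of information about a single function of $\phi$, so we perturb the parameters along the level sets of that function. We let part of $\Theta$ be unknown, as this is needed for many instruments.

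\begin{lemma}[Information inequality]\label{lem:vt}
Fix $\Phi$, $\Theta_0$, an orthogonal projection $\Pi$ of rank $q'$ in $\R^q$, and $\gamma\ge0$ with $q'\gamma^2\le1$. Let $\Theta=\Theta_0+\gamma\Pi G$, where $G$ is a standard Gaussian matrix. Put $\kappa=n^2q'\gamma^4$, and let $j_1\le\dots\le j_p$ be the eigenvalues of
\[
J_*=n\Theta_0^\top\Theta_0+(p+\kappa)\big(I+S+(S+p/n)^{-1}\big).
\]
Then $\E\tr\Cov(\beta\mid Z,X,Y)\ge c\sum_{i\ge2}1/j_i$.
\end{lemma}

\begin{proof}
\textbf{1) The likelihood.} The law of $(Z,X)$ does not depend on $(\beta,\phi)$. Given $Z$, rotate the $n$ samples by an orthogonal matrix that diagonalizes $\gamma^2Z\Pi Z^\top$. Call the eigenvalues $\lambda_k$ and the rotated samples $(z_k,x_k,y_k)$. These samples are independent given $Z$, and
\[
x_k':=x_k-\Theta_0^\top z_k\sim\mathcal N(0,\Sigma_k),\qquad\Sigma_k=S+1+\lambda_k .
\]
Given $(Z,X,\beta,\phi)$, the $y_k$ are independent Gaussians with means and variances
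\[
\mu_k=\beta^\top x_k+\phi^\top\Phi\Sigma_k^{-1}x_k',\qquad\sigma_k^2=1+\phi^\top A_k\phi,\qquad A_k=I-\Phi\Sigma_k^{-1}\Phi^\top\succ0 .
\]
Define $\bar\Sigma$ and $\bar A$ in the same way, with $\bar\lambda=q'\gamma^2\le1$ in place of $\lambda_k$. Then
\begin{equation}\label{eq:spread}
\|A_k-\bar A\|\le|\lambda_k-\bar\lambda|,\qquad\E\sum_k(\lambda_k-\bar\lambda)^2=\gamma^4n(n+1)q'\le2\kappa .
\end{equation}

\textbf{2) The directions.} Let $o_i$ be orthonormal eigenvectors of $J_*$ for the eigenvalues $j_i$. Define directions $\mathsf a_i=(h_i,\xi_i)$ in the space of $(\beta,\phi)$ by
\[
h_i=o_i/\sqrt{j_i},\qquad\xi_i=-\Phi h_i-(1+\bar\lambda)\Phi(S+p/n)^{-1}h_i .
\]
Then $\bar\Sigma h_i+\Phi^\top\xi_i=(1+\bar\lambda)\frac pn(S+p/n)^{-1}h_i$. Since $h_i^\top J_*h_i=1$, we get
\begin{equation}\label{eq:cost}
n\|\Theta_0h_i\|^2+n\|\bar\Sigma h_i+\Phi^\top\xi_i\|^2+(p+\kappa)(\|h_i\|^2+\|\xi_i\|^2)\le C .
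\end{equation}
The derivative
\[
\partial_{\mathsf a_i}\mu_k=z_k^\top\Theta_0h_i+(\Sigma_kh_i+\Phi^\top\xi_i)^\top\Sigma_k^{-1}x_k'
\]
does not depend on $(\beta,\phi)$. Using $\Sigma_k\succeq I$, \eqref{eq:spread} and \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:mean}
\E\sum_k(\partial_{\mathsf a_i}\mu_k)^2\le n\|\Theta_0h_i\|^2+2n\|\bar\Sigma h_i+\Phi^\top\xi_i\|^2+4\kappa\|h_i\|^2\le C .
\end{equation}

\textbf{3) The vector field.} Let $l$ be an index that maximizes $\|\bar A\xi_l\|$, and fix $i\ne l$. If the maximum is zero, all $\xi_j$ vanish and we take $\mathcal V=\mathsf a_i$. Otherwise put
\[
g_j=\frac{\sqrt p\,\xi_j^\top\bar A\phi}{\|\bar A\xi_l\|},\qquad\mathcal V=g_l^2\,\mathsf a_i-g_lg_i\,\mathsf a_l .
\]
The $g_j$ are centered Gaussians with variance at most $1$, and $\E g_l^2=1$. In either case, using $o_i^\top h_l=0$,
\begin{equation}\label{eq:field}
\partial_{\mathcal V}(\phi^\top\bar A\phi)=0,\qquad\E\,\partial_{\mathcal V}(o_i^\top\beta)=j_i^{-1/2}.
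\end{equation}

\textbf{4) Integration by parts.} Let $\varpi$ be the prior density of $(\beta,\phi)$, let $\mathcal L$ be the density of $Y$ given $(Z,X,\beta,\phi)$, and let $\bar\beta=\E[\beta\mid Z,X,Y]$. For fixed data, integrate $o_i^\top(\bar\beta-\beta)\operatorname{div}(\varpi\mathcal L\mathcal V)$ by parts in $(\beta,\phi)$. There is no boundary term, because $\mathcal L$ is bounded, $\mathcal V$ is polynomial and $\varpi$ is Gaussian. Integrating over the data and using \eqref{eq:field} gives
\begin{equation}\label{eq:ibp}
j_i^{-1/2}=\E\Big[o_i^\top(\bar\beta-\beta)\big(\operatorname{div}\mathcal V+\partial_{\mathcal V}\log\varpi+\partial_{\mathcal V}\log\mathcal L\big)\Big].
\end{equation}

We check that the three terms in parentheses have bounded second moments. By \eqref{eq:cost}, $|\partial_{\mathsf a_j}g_{j'}|\le\sqrt p\|\xi_j\|\le C$. Also $\partial_{\mathsf a_j}\log\varpi=-p(h_j^\top\beta+\xi_j^\top\phi)$ is Gaussian with variance at most $C$. This handles the first two terms. Since $\sigma_k^2\ge1$, the Fisher information of the Gaussian likelihood satisfies
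\[
\E(\partial_{\mathcal V}\log\mathcal L)^2\le\E\sum_k(\partial_{\mathcal V}\mu_k)^2+\E\sum_k(\partial_{\mathcal V}\sigma_k^2)^2 .
\]
The first sum is bounded by \eqref{eq:mean}, because $\mathcal V$ is independent of $(Z,X)$. Let $\mathcal V_\phi$ be the $\phi$-component of $\mathcal V$. By \eqref{eq:field}, $\partial_{\mathcal V}\sigma_k^2=2\mathcal V_\phi^\top(A_k-\bar A)\phi$. By \eqref{eq:spread} and \eqref{eq:cost}, the second sum is at most
\[
8\kappa\,\E\big[\|\mathcal V_\phi\|^2\|\phi\|^2\big]\le C\kappa(\|\xi_i\|^2+\|\xi_l\|^2)\le C .
\]
The Cauchy--Schwarz inequality in \eqref{eq:ibp} now gives $\E(o_i^\top(\bar\beta-\beta))^2\ge c/j_i$. Finally, $\sum_{i\ne l}1/j_i\ge\sum_{i\ge2}1/j_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:red} with $\mathcal G$ generated by $(\Theta,\Phi,Z,X,Y,z_{n+1})$. Given $(\Theta,\Phi)$, apply Lemma \ref{lem:vt} with $\gamma=0$ and $\Theta_0=\Theta$. The claim follows from $J_*\preceq(1+\|\Phi\|^2)J_0$.
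\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

We use four facts about a $k\times l$ standard Gaussian matrix $G$ with $k\ge l$.
\begin{itemize}
\item[(G1)] Each diagonal entry of $(G^\top G)^{-1}$ has the law of $1/\chi^2_{k-l+1}$. By Minkowski's inequality, $\|\tr(G^\top G)^{-1}\|_{L^s}\le C_sl/(k-l+1)$ if $s\ge1$ and $k-l+1>2s$.
\item[(G2)] If $l\ge2$ and $s\ge1$, then $\PP\big(\|G^+\|\ge se\sqrt k/(k-l+1)\big)\le s^{-(k-l+1)}$ \citep[Proposition A.3]{hmt}.
\item[(G3)] With probability at least $1-2e^{-s^2/2}$, all singular values are within $\sqrt l+s$ of $\sqrt k$ \citep{ds}. Hence, with probability at least $0.9$, a $d\times d$ standard Gaussian matrix has norm at most $C\sqrt d$ and at least $\lceil3d/4\rceil$ singular values above $c\sqrt d$. For large $d$, the second claim follows by keeping only $\lceil3d/4\rceil$ columns. For bounded $d$, it follows from almost sure invertibility.
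\item[(G4)] If $k=l$ and $1\le j\le k$, then with probability at least $0.9$ the $j$th smallest singular value is at most $Cj/\sqrt k$. See \citep{szarek} and \citep[Theorem 1.6]{wei}.
\end{itemize}
Put $\tau_0=p/(nr^2)$ and $\tau_1=\min\{1,\tau_0\}$. Then $p/n\le\tau_1\le\tau$, and $\tau\le3\tau_1$ if $q\le2p$. The hypothesis of the theorem implies that
\begin{equation}\label{eq:hyp}
|q-p|\ge2\qquad\text{or}\qquad\tau_1^{1/3}\ge1/p .
\end{equation}

\begin{proof}[Proof of part (i)]
Assumption \ref{asp:norm} holds for $w=0$ and $w=1$, and Assumption \ref{asp:dense} holds with $a=1$. By (G3), Assumption \ref{asp:tail} holds with an absolute $B$, so each moment of $b$ is bounded. By Theorem \ref{thm:main}, it suffices to find $w,\eta$ with
\begin{equation}\label{eq:goal}
\E\big[b^{11}(1+\varrho)^2\tr J^{-1}\big]\lesssim\Rs .
\end{equation}
If $q\le4p$, then $s^2/(s+q)+p\ge s/5$ for all $s\ge0$, and so
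\begin{equation}\label{eq:Jsimple}
J\succeq nM/5+pw^2(S+\eta)^{-1}.
\end{equation}

\textbf{Case 1: $\delta\ge\tau^{1/3}$.} Then $\tau<1$ and $\Rs\asymp\tau/\delta$. Also $q\ge p+2$, since $q=p+1$ would contradict \eqref{eq:hyp}. Take $w=0$. By (G1), $\|\tr(nM)^{-1}\|_{L^{5/4}}\lesssim\tau_0/\delta\le\tau/\delta$. If $q\le4p$, then \eqref{eq:goal} follows from \eqref{eq:Jsimple} and H\"older's inequality. If $q>4p$, we use instead
\[
\tr J^{-1}\le\tr(nM)^{-1}+pq\|(nM)^{-1}\|^2 .
\]
By (G2), the last term has $L^{5/4}$ norm at most $Cpq/(n^2r^4)\le C\tau$, and \eqref{eq:goal} follows again.

\textbf{Case 2: $\delta<\tau^{1/3}$.} Then $\Rs\asymp(|\delta|+\tau^{1/3})^2$. If $|\delta|+\tau^{1/3}\ge1/100$, take $w=0$ and use $\tr J^{-1}\le1$. Otherwise $q\le2p$ and $\tau_0\le\tau<1$. Take $w=1$ and
\[
d=\big\lceil16(|q-p|+p\tau^{1/3})\big\rceil,\qquad\eta=d^2/p^2 .
\]
By \eqref{eq:hyp}, $d\ge16$. Moreover $d<p/2$, $\eta\asymp\Rs$ and $p/n\le\tau\le(d/p)^3$. In particular $\eta\in[1/n,1]$.

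Let the columns of $V_0$ be orthonormal eigenvectors of $M$ for its $d$ smallest eigenvalues. Let $V_1$ contain the other $p-d$ eigenvectors, with eigenvalues $\mu_i$. By interlacing, $\sum_i1/\mu_i$ is at most the trace of the inverse of a fixed principal submatrix of $M$ of order $p-d$. Since $q-p+d\ge15d/16$, (G1) gives
\begin{equation}\label{eq:mu}
\Big\|\sum_i\frac1{n\mu_i}\Big\|_{L^2}\lesssim\frac{\tau_0p}d\le\eta .
\end{equation}

The instruments are weak along $V_0$. We handle these directions by regressing $\Phi V_0$ on $\Phi V_1$. Put $\Upsilon=(\Phi V_1)^+\Phi V_0$. Given $\Theta$, the matrices $\sqrt p\,\Phi V_0$ and $\sqrt p\,\Phi V_1$ are independent and standard Gaussian. Hence, given $\Theta$,
\begin{equation}\label{eq:laws}
p\|\Phi(V_0-V_1\Upsilon)\|_F^2\sim\chi^2_{d^2},\qquad\|\Upsilon_{i,:}\|^2\sim\chi^2_d/\chi^2_{d+1}.
\end{equation}
The numerator and denominator in the ratio are independent, so its $L^2$ norm is bounded.

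By \eqref{eq:Jsimple}, $J\succeq G_*^\top G_*$, where $G_*$ stacks $\sqrt{n/5}\diag(\mu)^{1/2}V_1^\top$ on top of $\sqrt p(S+\eta)^{-1/2}$. Every left inverse of $G_*$ has squared Frobenius norm at least $\tr(G_*^\top G_*)^{-1}$. The identity
\[
I=(V_1+V_0\Upsilon^\top)V_1^\top+V_0(V_0-V_1\Upsilon)^\top
\]
provides a left inverse, and it yields
\[
\tr J^{-1}\le5\sum_i\frac{1+\|\Upsilon_{i,:}\|^2}{n\mu_i}+\frac{\|\Phi(V_0-V_1\Upsilon)\|_F^2}p+\frac\eta p\big(d+\|\Upsilon\|_F^2\big).
\]
By \eqref{eq:mu}, \eqref{eq:laws} and Minkowski's inequality, $\|\tr J^{-1}\|_{L^2}\lesssim\eta$.

Interlacing also gives $\tr(S+\eta)^{-1}\le d/\eta+\tr(V_1^\top SV_1)^{-1}$. By (G1), this has $L^6$ norm at most $Cp^2/d$. Since $q\le2n$, we get $\|\varrho\|_{L^6}\lesssim(p/n)(p/d)^3\le1$. H\"older's inequality with exponents $6,3,2$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix $1\le d\le p$, put $s=d/p$, and define $V_0,V_1$ as above. Embed $\Theta$ in an $m\times m$ Gaussian matrix and apply (G4) with $j=m-p+d$. With probability at least $0.9$,
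\begin{equation}\label{eq:weak}
\|V_0^\top nMV_0\|\le Cp(\delta_++s)^2/\tau_0 .
\end{equation}
The left side is zero if $d\le p-q$.

By the Schur complement formula, $(V_0^\top S^{-1}V_0)^{-1}$ is the Gram matrix of the part of $\Phi V_0$ orthogonal to $\Phi V_1$. It has the law of $G^\top G/p$, with $G$ standard Gaussian of size $d\times d$. By (G3), with probability at least $0.9$, the matrix $V_0^\top S^{-1}V_0$ has $\lceil3d/4\rceil$ eigenvalues below $C/s$.

So with probability at least $0.7$, we have $\|\Phi\|\le C$, and $J_0$ has $\lceil3d/4\rceil$ eigenvalues below $Cp((\delta_++s)^2/\tau_0+1/s)$. For $d\ge2$ we have $\lceil3d/4\rceil-1\ge d/4$. Theorem \ref{thm:lower} therefore gives
\begin{equation}\label{eq:lb}
\Ex(f)\gtrsim\min\Big\{s^2,\ \frac{\tau_0s}{(\delta_++s)^2}\Big\}\quad(2\le d\le p),\qquad\Ex(f)\gtrsim\delta_-^2\quad(q\le p-2).
\end{equation}
The second bound comes from the choice $d=p-q$.

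Let $s_0=\delta_++\tau_1^{1/3}\le2$. If $s_0\ge1/(2p)$, choose $d\ge2$ with $s\asymp s_0$. Since $s_0^3\ge\tau_1$, \eqref{eq:lb} gives $\Ex(f)\gtrsim\tau_1/s_0$. If $s_0<1/(2p)$, then $q\le p$, and so $q\le p-2$ by \eqref{eq:hyp}. In that case $\tau_1/s_0=\tau_1^{2/3}\le\delta_-^2$. Finally, if $q=p-1$, then $\delta_-^2\le\tau_1^{2/3}=\tau_1/s_0$ by \eqref{eq:hyp}. In all cases,
\[
\Ex(f)\gtrsim\delta_-^2+\frac{\tau_1}{\delta_++\tau_1^{1/3}} .
\]
This proves the claim for $q\le2p$.

For $q>2p$ we have $\Rs\asymp\tau$, so it remains to show that $\Ex(f)\gtrsim\min\{1,pq/(n^2r^4)\}$. Apply Lemma \ref{lem:red} with $\mathcal G$ generated by $(\Phi,z_{n+1},\Theta^\top z_{n+1},Z,X,Y)$. Given the first three of these, we are in the setting of Lemma \ref{lem:vt}. Here $\Pi$ projects onto $z_{n+1}^\perp$, the matrix $\Theta_0=(I-\Pi)\Theta$ has rank one, and $\gamma^2=r^2/q$. Thus $\kappa\le n^2r^4/q$. By (G3) applied to $\Phi$, with probability at least $0.9$ the matrix $J_*$ has $\lceil3p/4\rceil-1$ eigenvalues below $C(p+\kappa)$. Since $\lceil3p/4\rceil-2\ge p/4$ for $p\ge3$, we get $\Ex(f)\gtrsim p/(p+\kappa)$, as required.
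\end{proof}

\begin{proof}[Proof of part (iii)]
If $q>2p$, then $\Riv\asymp\tau\asymp\Rs$ and part (ii) applies. So let $q\le2p$.

Let $U$ be the matrix with rows $u_i^\top$, and let $P_Z$ project onto the column space of $Z$. Apply Lemma \ref{lem:red} with $\mathcal G$ generated by $(\Theta,\Phi,\phi,Z,U,X,P_ZY,z_{n+1})$. The only information about $\beta$ is $P_Z(Y-U\phi)$, which is $P_ZX\beta$ plus standard Gaussian noise on the range of $P_Z$. Hence
\[
\Ex(f)\ge\E\tr(X^\top P_ZX+p)^{-1}.
\]
We have $X^\top P_ZX\preceq2\|Z\|^2M+2\|P_Z(X-Z\Theta)\|^2$. The event that $\|Z\|^2\le Cn$ and $\|P_Z(X-Z\Theta)\|^2\le Cp$ is independent of $\Theta$. By (G3), it has probability at least $1/2$. Therefore
\[
\Ex(f)\gtrsim\E\tr(nM+p)^{-1}\ge\delta_-,
\]
where the last step uses $\operatorname{rank}M\le q$.

Let $s_1=\delta_++\tau_1^{1/2}$. It remains to show that $\E\tr(nM+p)^{-1}\gtrsim\tau_1/s_1$. If $s_1\ge1/(2p)$, choose $d$ with $s\asymp s_1$. Then \eqref{eq:weak} gives the lower bound $c\min\{s_1,\tau_1/s_1\}=c\tau_1/s_1$.

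If $s_1<1/(2p)$, then $q\le p$ and $\tau_1/s_1=\sqrt{\tau_0}<1/p$. For $q<p$ this is at most $\delta_-$. For $q=p$, we use
\[
\tr(nM+p)^{-1}\ge\tfrac12\min\{1/p,\ \tr(nM)^{-1}\}.
\]
By (G1), $\tr(nM)^{-1}$ is an average of $p$ variables, each with the law of $p\tau_0/\chi_1^2$. By concavity of the minimum,
\[
\E\tr(nM+p)^{-1}\ge\frac1{2p}\PP(\chi_1^2\le p^2\tau_0)\gtrsim\sqrt{\tau_0}.\qedhere
\]
\end{proof}

\end{document}
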